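# Three Inequalities Make Entropy Certificates for Markov Decision Processes ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Akshay, Goyal, Neeraje and Srivastava certify that a Markov decision process (MDP) has low entropy by synthesizing a memoryless strategy together with an affine invariant of prescribed size. We study this synthesis problem with a positive gap around the entropy threshold. We show that it is complete for the existential theory of the reals (∃ℝ), for every fixed gap and every fixed number $m\ge3$ of inequalities with real coefficients, even on ergodic MDPs. On $n$ states, hardness persists for a gap of $(1-\varepsilon)\log n$ with $O(1/\varepsilon)$ inequalities. It also persists, with a gap of order $\log n$, when three inequalities are compared with $n^{1-\varepsilon}$. Our upper bound gives a procedure that finds a certificate whenever one strictly beats the threshold, without assuming Schanuel's conjecture. Finally, for ergodic MDPs and at most two inequalities, certificates can be rounded to short rational ones, and the gap problem lies in NP.

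## 1 Introduction

When an MDP models a large population, such as the molecules of a drug, one observes the distribution over its states. A natural requirement is that this distribution stay concentrated. Akshay, Goyal, Neeraje and Srivastava [AGNS26] express this as an upper bound on the entropy at all times after a warm-up period.

They show that the optimal bound is NP-hard to approximate within a small constant, under randomized reductions. They then propose to search for a *certificate*: a memoryless strategy and an inductive polytope, defined by $m$ inequalities, on which the entropy is low. Their search is relatively complete assuming Schanuel's conjecture. A certificate with rational entries can be checked, up to a small additive error, in polynomial time. For ergodic chains, $O(n)$ inequalities suffice after a long enough warm-up.

These results suggest that the search might become easy once we allow some slack in the threshold, fix a small template, and assume ergodicity. One might at least hope to round a certificate and check it, which would put the problem in NP. We determine how far this hope is justified.

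- **Hardness (Theorem 4).** With three real inequalities, the search is ∃ℝ-hard for every constant gap, even on ergodic MDPs with two actions per state. For each $\theta<1$, it is ∃ℝ-hard to tell whether three inequalities prove a bound of $(1-\Omega(1))\log n$, or whether even $n^\theta$ inequalities prove essentially nothing below the trivial bound $\log n$. With $O(1/\varepsilon)$ inequalities, the gap grows to $(1-\varepsilon)\log n$.

- **Irrationality (Corollary 10).** Rational invariants can need $n^{1-\varepsilon}$ inequalities where three real ones suffice. Small certificates can also be forced to play an action with any prescribed algebraic probability. Both effects survive a gap of order $\log n$.

- **A matching upper bound (Theorem 12).** For all MDPs, the gap problem is in ∃ℝ, and hence in PSPACE. Relative completeness follows without any number-theoretic assumption. We do not obtain termination when no certificate beats the threshold, which the conditional argument of [AGNS26] does provide.

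- **The threshold at three (Theorem 14).** For ergodic MDPs and $m\le2$, the gap problem is in NP. On this class, three is therefore the least template size that gives ∃ℝ-hardness, unless NP = ∃ℝ.

**Related Work.** Affine invariants for distributional safety were introduced in [ACMŽ23], where synthesis for affine safe sets is reduced to the existential theory of the reals. We know of no earlier matching lower bound. Krishna, Latha, Reji and Trivedi [KLRT26] study discounted entropy games and make the NP-hardness reduction deterministic, still for a small constant gap. That result and [AGNS26, Theorem 5] concern the optimal entropy itself. Ours concern the best bound that a certificate can prove. For programs, template-based synthesis is NP-hard [GHMM22], and the existence of polyhedral invariants of unbounded size is undecidable [Mon26].

Irrationality and ∃ℝ-completeness are known for exact nonnegative matrix factorization [CKM+17, Shi16]. Reachability in parametric Markov chains, with non-strict thresholds, is also ∃ℝ-complete [JKPW21]. There a parameter may occur in many states, whereas our strategies choose independently at each state and our problem has a wide gap.

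We use three classical ideas. Invariant polygons of near-rotations need many sides, as observed by Dmitriev and Dynkin [DD46]. Our encoding of equations is an energy balance in the style of Tellegen's theorem [Tel52]. Lemma 11 is the code-length characterization of maximum entropy [Top79].

Sections 2 and 3 set up the problem. Section 4 proves hardness, Section 5 gives the upper bound, and Section 6 treats two inequalities.

## 2 Preliminaries

An MDP has a set $S$ of $n$ states, finitely many actions at each state, and rational transition probabilities. A memoryless strategy $\pi$ assigns a distribution on actions to each state, and so induces a stochastic matrix $P$. We call the MDP *ergodic* if every memoryless strategy induces an irreducible aperiodic chain. We then write $u$ for the stationary distribution of $P$.

Distributions are row vectors in the simplex $\Delta$, and functions on $S$ are column vectors. Scalars also denote constant functions, and inequalities between vectors are coordinatewise. We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm. The entropy is $H(x)=-\sum_s x_s\log x_s$, with natural logarithms.

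The class ∃ℝ consists of the problems that reduce in polynomial time to the truth of an existential sentence over the ordered field of reals. It contains NP and is contained in PSPACE [Can88]. A recent preprint places it in the counting hierarchy [Ope26]. For promise problems, reductions need only be correct on inputs that satisfy the promise.

**Fact 1 ([AAM22]).** *It is ∃ℝ-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.*

A *box system* has variables $X_a$ ranging over $[-1,1]$. Its equations are product equations $X_aX_b=X_c$ and linear equations $\sum_a\nu_aX_a=\nu_0$ with rational coefficients in $[-1,1]$. Solvability of box systems is ∃ℝ-hard: in Fact 1, substitute $(5+3X)/4$ for each variable, name each product by a new variable, and rescale.

## 3 Entropy Certificates

An *affine invariant of size $m$* is a set
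$$I=\{x\in\Delta: x\cdot A_i\ge0\text{ for }i=1,\dots,m\},\qquad A_i\in\mathbb R^S .$$
Since $x\cdot 1=1$, this is the template of [AGNS26]. As there, the coefficients are real, and the constraints defining $\Delta$ are not counted.

Fix an initial distribution $\mu_0$ and a warm-up time $K$, and write $\mu_t=\mu_0P^t$. A pair $(\pi,I)$ is a *certificate* if $\mu_K\in I$ and $I$ is *inductive*, meaning that $xP\in I$ for all $x\in I$. Its *value* is $\max_{x\in I}H(x)$, which bounds $H(\mu_t)$ for all $t\ge K$. Let $\operatorname{val}(m,K)$ be the infimum of the values of certificates of size $m$. This is the quantity that the algorithm of [AGNS26] minimizes. It is nonincreasing in $m$ and at most $\log n$.

**Problem 2 (Gap-Certificate).** **INPUT:** An MDP, a rational distribution $\mu_0$, integers $m$ and $K$ in unary, and rationals $\gamma$ and $\tau>0$ in binary. **OUTPUT:** *YES* if $\operatorname{val}(m,K)\le\gamma$, and *NO* if $\operatorname{val}(m,K)\ge\gamma+\tau$.

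By Farkas' lemma, $x\cdot\varphi\ge0$ holds throughout $I$ if and only if $\varphi\ge\sum_i y_iA_i$ for some $y\ge0$. In particular, $I$ is inductive if and only if some matrix $\Lambda\ge0$ satisfies
$$PA_i\ge\sum_j\Lambda_{ij}A_j\qquad\text{for all }i. \tag{1}$$

**Example 3.** Consider a chain that walks around a cycle of odd prime length $p$, with position $0$ replaced by a block of $N\gg p$ states. Let $x_d$ be the mass at position $d$, and start with all $x_d=1/p$. The complex equation $\sum_dx_de^{2\pi id/p}=0$ is inductive and can be written with three real inequalities. It forces $x_0\le1/2$, so it certifies the bound $\frac12\log N+\log(2p)$.

This certificate needs a Fourier coefficient to vanish exactly, however generous the threshold is. Our reduction makes it vanish precisely when the strategy solves a given box system.

## 4 Hardness

**Theorem 4.** *Fix an odd integer $m\ge3$ and constants $\theta\in(0,1)$, $\varepsilon>0$ and*
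$$\alpha>\theta+\frac{2(1-\theta)}{m+1}.$$
*In polynomial time, one can map a box system to an ergodic MDP with at most two actions per state and a Dirac initial distribution, such that for every $K\ge0$:*

1. *if the system is solvable, then $\operatorname{val}(m,K)\le\alpha\log n$;*
2. *otherwise, $\operatorname{val}(m',K)\ge\log n-\varepsilon$ for all $m'\le n^\theta$.*

*The number $n$ of states can be made to exceed any given constant.*

**Remark 5.** Taking $m=3$ and $\alpha<1$ shows that Gap-Certificate is ∃ℝ-hard for each fixed template size at least three, each fixed $K$, and each fixed $\tau$. For $m=3$, we can take $\theta$ arbitrarily close to $1$ and keep $\alpha<1$. If instead $\theta$ and $1/m$ are small, the gap approaches the whole range $\log n$.

The proof needs one geometric estimate. It says that fewer than $p$ inequalities can remove very little of a simplex if the result is nearly invariant under a cyclic shift of prime order $p$.

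For an odd prime $p$, let $E=\{v\in\mathbb R^{\mathbb Z_p}:\sum_dv_d=0\}$, and let $(Uv)_d=v_{d+1}$.

**Lemma 6.** *Let $0<\delta\le p^{-2}$, and let $u_d\ge(1-\delta)/p$ for all $d$. Let $\ell_1,\dots,\ell_{m'}$ be linear forms on $E$, where $m'<p$. Put*
$$\Gamma(v)=\max\Big\{\max_d\frac{-v_d}{u_d},\ \max_i\ell_i(v)\Big\},\qquad \sigma(v)=\frac{p\max_d(-v_d)}{1-\delta}.$$
*If $\Gamma(U^jv)\ge(1-\delta)\Gamma(v)$ for all $v$ and $j$, then $\Gamma(v)\le\sigma(v)+2p^3\delta|v|$ for all $v\in E$.*

*Proof.* The function $\sigma$ is subadditive and shift-invariant, and it dominates the first term of $\Gamma$. Let $\rho$ be the maximum of $\Gamma-\sigma$ on the unit sphere of $E$, attained at $v$. We may assume $\rho>0$. Note that $\sigma(v)\le2p$, and that $\Gamma$ is at least $(1-\delta)(\sigma(v)+\rho)$ at each of the $p$ shifts of $v$.

If the first term attains $\Gamma$ at some shift, then $(1-\delta)(\sigma(v)+\rho)\le\sigma(v)$.

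Otherwise, the same form $\ell_i$ attains $\Gamma$ at two shifts $v'=U^jv$ and $v''=U^{j'}v$ with $j\not\equiv j'$. As $p$ is prime, $U^{j-j'}$ is orthogonal on $E$ with eigenvalues the nontrivial $p$-th roots of unity. So $|v'+v''|\le2\cos(\pi/p)$, and
$$2(1-\delta)(\sigma(v)+\rho)\le\ell_i(v'+v'')\le\Gamma(v'+v'')\le2\sigma(v)+2\rho\cos(\pi/p).$$

Both cases give $\rho\,(1-\delta-\cos(\pi/p))\le2p\delta$. Since $1-\cos(\pi/p)\ge2/p^2$, we get $\rho\le2p^3\delta$. ∎

*Proof of Theorem 4.* We may increase $\theta$ slightly to make it rational. Let $R=(m-1)/2$, and let $r$ be the number of variables plus the number of equations. Adding equations $0=0$ makes $r$ exceed any desired constant.

Put $N=r^{c_0}$ for a large constant $c_0$, and choose a prime $p$ with $(2N)^\theta<p\le4N^\theta$. The MDP will have $n=N+(k+1)p$ states, where $k\le2r$. Since $(k+1)p\le12rN^\theta$, taking $c_0$ and then $r$ large ensures that $2R+2<p$, that $n\le2N$, that $n^\theta<p$, and that
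$$\Big(1-\frac1N\Big)\log N\ge\log n-\varepsilon,\qquad \Big(\theta+\frac{1-\theta}{R+1}\Big)\log N+\log(24r)\le\alpha\log n. \tag{2}$$
Throughout, $\zeta$ denotes a $p$-th root of unity other than $1$. As $p$ is odd, $\zeta$ is not real.

**Step 1: a matrix that encodes the system.** Create a *gate* for each variable and each product equation, and give each gate $g$ a *twin* $g'$. Number the gates and twins $1,\dots,k$, and set
$$\kappa=\frac1{25r(k+1)p}.$$

We define matrices $D$, $G$ and $L$ that act on vectors $w=(w_0,\dots,w_k)$. Their entries are polynomials in an indeterminate $z$. The rows of $D$ and $G$ are indexed by gates, and those of $L$ by equations.

- For every gate $g$, let $(Dw)_g=w_g-w_{g'}$.
- For the gate $a$ of a variable $X_a$, let $(Gw)_a=w_0$.
- For the gate $g$ of an equation $X_aX_b=X_c$, let $(Gw)_g=\kappa w_0+zw_b$. The corresponding row of $Lw$ is $w_g-\kappa w_a-\kappa zw_c$.
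- For a linear equation, the corresponding row of $Lw$ is $\sum_a\nu_aw_a-\kappa\nu_0w_0$.

Write $Y^*(z)=Y(z^{-1})^{\top}$, which is the conjugate transpose when $z=\zeta$. Define
$$Z=D^*G+G^*D+(z-z^{-1})(D^*D+L^*L).$$
In each entry of $Z$, the absolute values of the coefficients sum to at most $12r$.

For $d\in\{1,\dots,p\}$, add up the coefficients of $\kappa Z_{ij}$ whose exponents are congruent to $d$ modulo $p$. Subtract the average of these $p$ sums, and call the result $q_{ij}(d)$. Then
$$\sum_dq_{ij}(d)=0,\qquad \sum_dq_{ij}(d)\zeta^d=\kappa Z_{ij}(\zeta),\qquad |q_{ij}(d)|<\frac1{(k+1)p}. \tag{3}$$

**Step 2: the MDP.** The states are an initial state $s_*$ and the pairs $(j,d)$ with $0\le j\le k$ and $0\le d<p$. We replace the pair $(0,0)$ by a block $B$ of $N$ states. A transition into $(0,0)$ enters a uniformly random state of $B$. We first specify the following transitions.

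- For $d\ge1$, the state $(j,d)$ moves to $(j,d-1)$.
- Every state of $B$ moves to $(0,p-1)$. Thus the pairs $(0,d)$ form a cycle.
- For $i\ge1$, the state $(i,0)$ has two actions, $+$ and $-$. They move to $(j,d-1)$ with probability $\frac1{(k+1)p}\pm q_{ij}(d)$, for $0\le j\le k$ and $1\le d\le p$.
- The state $s_*$ moves to $(j,d-1)$ with probability $\frac1{(k+1)p}+q_{0j}(d)$.

Each of the last two kinds of move is a *jump*: it reaches the target $(j,0)$ after a delay of $d$ steps. By (3), all jump probabilities are positive and each target has probability $1/(k+1)$.

A memoryless strategy is described by the numbers $\xi_i\in[-1,1]$, where $\xi_i$ is the probability of $+$ minus the probability of $-$ at $(i,0)$. Let $P_0$ be the resulting transition matrix.

Finally, add a restart to $s_*$ with probability $\eta$ at every step, where
$$\delta=\frac1{3p^3N},\qquad \eta=\frac{\delta}{(k+2)p}.$$
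The actual transition matrix is $P=(1-\eta)P_0+\eta\,\mathbf 1\mu_0$, where $\mu_0$ is concentrated on $s_*$. Under every strategy, $s_*$ moves to every state with positive probability, and every state moves to $s_*$. So the MDP is ergodic. The construction takes polynomial time.

**Step 3: Fourier coefficients detect solutions.** Let $T\ge0$ be the hitting time of $B$ under $P_0$. From $s_*$, the expected number of jumps is $k+1$, so $\mathbb E\,T\le(k+1)p$. Put
$$F_\zeta(s)=\mathbb E_s[\zeta^T],\qquad f(\zeta)=F_\zeta(s_*).$$
Then $P_0F_\zeta=\zeta^{-1}F_\zeta$. This holds on $B$ as well, because the cycle has length $p$. Hence every distribution $x$ satisfies
$$xP\cdot F_\zeta=(1-\eta)\zeta^{-1}\,x\cdot F_\zeta+\eta f(\zeta). \tag{4}$$

**Claim 7.** *If $f(\zeta)=0$ for some $\zeta$, then the values $\xi_a$ at the variable gates solve the system. If the system is solvable, then some strategy has $f(\zeta)=0$ for all $\zeta$.*

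*Proof.* Evaluate all matrices at $z=\zeta$. Put $w_0=1$ and $w_i=F_\zeta(i,0)$ for $i\ge1$. Conditioning on the first jump and using (3) gives
$$w_i=\kappa\xi_i(Zw)_i\quad(i\ge1),\qquad f(\zeta)=\kappa(Zw)_0. \tag{5}$$
Since $\sum_j|\kappa Z_{ij}|<1$, the first equations determine $w$ uniquely.

By (5),
$$w^*Zw=\frac{f(\zeta)}{\kappa}+\kappa\sum_{i\ge1}\xi_i\,|(Zw)_i|^2,$$
and the last sum is real. The matrix $D^*G+G^*D$ is Hermitian. Taking imaginary parts therefore gives
$$\operatorname{Im}f(\zeta)=2\kappa\,(\operatorname{Im}\zeta)\big(|Dw|^2+|Lw|^2\big).$$

Suppose that $f(\zeta)=0$. Then $Dw=0$ and $Lw=0$, so $Zw=D^*Gw$. In coordinates,
$$(Zw)_0=0,\qquad (Zw)_g=(Gw)_g,\qquad (Zw)_{g'}=-(Gw)_g. \tag{6}$$
Now (5) gives
$$w_a=\kappa\xi_a,\qquad w_g=\kappa^2\xi_g(1+\zeta\xi_b) \tag{7}$$
for each variable gate $a$ and each gate $g$ of an equation $X_aX_b=X_c$.

The linear rows of $Lw=0$ say that the $\xi_a$ satisfy the linear equations. A product row says that
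$$(\xi_g-\xi_a)+\zeta(\xi_g\xi_b-\xi_c)=0.$$
As $\zeta$ is not real, both brackets vanish. Hence $\xi_a\xi_b=\xi_c$.

Conversely, given a solution $X$, set $\xi_a=X_a$ at each variable gate. Set $\xi_g=X_a$ at the gate of $X_aX_b=X_c$, and set $\xi_{g'}=-\xi_g$ at every twin. For any $\zeta$, define $w$ by $w_0=1$, by (7), and by $w_{g'}=w_g$. Then $Dw=0$ and $Lw=0$, so (6) holds and $w$ solves the first equations in (5). By uniqueness, $f(\zeta)=\kappa(Zw)_0=0$. ∎

**Step 4: solvable systems.** Take the strategy from Claim 7, fix $\zeta=e^{2\pi i/p}$, and let
$$I=\{x\in\Delta:x\cdot F_{\zeta^j}=0\text{ for }j=1,\dots,R\}.$$
These are $2R$ real equations. They can be written as $2R+1=m$ inequalities: require each of the $2R$ forms to be nonnegative and their sum to be nonpositive. The set $I$ contains $\mu_0$ and is inductive by (4). It therefore gives a certificate for every $K$.

Start the chain $P_0$ from some $x\in I$. Then $\mathbb E\,\zeta^{jT}=0$ for $1\le|j|\le R$, and so
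$$R+1=\mathbb E\Big|\sum_{j=0}^R\zeta^{jT}\Big|^2\ge(R+1)^2\,x(B).$$
Thus $x(B)\le1/(R+1)$. Using $(k+1)p\le N$ and (2), we obtain
$$H(x)\le\log2+x(B)\log N+(1-x(B))\log\big((k+1)p\big)\le\alpha\log n. \tag{8}$$

**Step 5: unsolvable systems.** By Claim 7, every strategy now has $f(\zeta)\ne0$ for all $\zeta$. The theorem follows from (2) and the next claim. Its second alternative is used in Corollary 10.

**Claim 8.** *Let $(\pi,I)$ be a certificate of size less than $p$, for any $K$. Suppose that $f(\zeta)\ne0$ for all $\zeta$, or that $I$ has rational coefficients. Then $I$ contains a distribution $x$ with $x(B)\ge1-1/N$ and $H(x)\ge(1-1/N)\log N$.*

*Proof.* The set $I$ is closed and $\mu_t\to u$, so $u\in I$. Moreover,
$$u=\sum_{t\ge0}\eta(1-\eta)^t\mu_0P_0^t,$$
which is uniform on $B$. Let $u_d$ be its mass at position $(0,d)$. After time $T$, the chain $P_0$ visits this position once every $p$ steps. Hence
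$$u_d\ge\frac{\eta\,\mathbb E(1-\eta)^{T+p}}{1-(1-\eta)^p}\ge\frac{1-\eta(\mathbb E\,T+p)}p\ge\frac{1-\delta}p .$$

Identify $v\in E$ with the signed measure that puts mass $v_d$ at $(0,d)$, spread uniformly over $B$ when $d=0$. Then $vP=(1-\eta)Uv$. Consequently, the set
$$Q=\{v\in E:u+v\in I\}$$
satisfies $(1-\eta)UQ\subseteq Q$.

Call an inequality of $I$ *tight* if $u\cdot A_i=0$. We first show that tight inequalities impose no restriction on $Q$. Let $\mathcal C$ be the cone of those $v\in E$ with $v\cdot A_i\ge0$ for all tight $i$. A vector lies in $\mathcal C$ exactly when a small positive multiple of it lies in $Q$. So $U\mathcal C\subseteq\mathcal C$. Since $-v=\sum_{j=1}^{p-1}U^jv$, the cone $\mathcal C$ is a subspace. It is therefore the common kernel in $E$ of the tight forms. We claim that $\mathcal C=E$.

Suppose first that $f(\zeta)\ne0$ for all $\zeta$. We have $\mu_t-u=(1-\eta)^t(\mu_0-u)P_0^t$. As $t\to\infty$ through multiples of $p$, the vector $(\mu_0-u)P_0^t$ converges to the element $y\in E$ given by
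$$y_d=\Pr\nolimits_{\mu_0}[T\equiv d]-\Pr\nolimits_u[T\equiv d].$$
For tight $i$ and $t\ge K$, we have $(\mu_t-u)\cdot A_i\ge0$. Hence $y\in\mathcal C$. Applying (4) to $x=u$ gives
$$\sum_dy_d\zeta^d=(\mu_0-u)\cdot F_\zeta=f(\zeta)\,\frac{(1-\eta)(1-\zeta^{-1})}{1-(1-\eta)\zeta^{-1}}\ne0 .$$
All nontrivial Fourier coefficients of $y$ are nonzero, so its shifts span $E$. Thus $\mathcal C=E$.

Suppose instead that $I$ has rational coefficients. Then $\mathcal C$ is a $U$-invariant subspace defined over $\mathbb Q$. The characteristic polynomial of $U$ on $E$ is $1+z+\dots+z^{p-1}$, which is irreducible over $\mathbb Q$. So $\mathcal C$ is $E$ or $\{0\}$. Cutting a space of dimension $p-1$ down to $\{0\}$ takes at least $p$ homogeneous inequalities. Again $\mathcal C=E$.

It follows that $Q=\{v:\Gamma(v)\le1\}$, with $\Gamma$ as in Lemma 6 and one form $\ell_i(v)=-(v\cdot A_i)/(u\cdot A_i)$ for each non-tight inequality. The inclusion $(1-\eta)UQ\subseteq Q$ gives $(1-\eta)\Gamma(Uv)\le\Gamma(v)$. Since $U^p$ is the identity,
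$$\Gamma(U^jv)\ge(1-\eta)^p\,\Gamma(v)\ge(1-\delta)\Gamma(v).$$

Apply Lemma 6 to the vector with $v_0=1-1/p$ and $v_d=-1/p$ for $d\ne0$. It gives
$$\Gamma(v)\le\frac1{1-\delta}+2p^3\delta\le1+3p^3\delta=1+\frac1N .$$
So $x=u+v/(1+1/N)$ lies in $I$. It is uniform on $B$, and
$$x(B)\ge\frac{1-\delta}p+\Big(1-\frac1p\Big)\Big(1-\frac1N\Big)\ge1-\frac1N .$$
Its entropy is at least $x(B)\log N$. ∎

This completes the proof of Theorem 4. ∎

**Remark 9.** In these MDPs, every memoryless strategy actually keeps the entropy at most $\alpha\log n$. Given its target, the first jump takes each delay with probability at most $2/p$. So, for any strategy, the set
$$\{x\in\Delta:\Pr\nolimits_x[T\equiv d]\le2/p\text{ for all }d\}$$
contains $\mu_0$, is inductive, and satisfies (8). This invariant has size $p$, while Claim 8 rules out size $p-1$ for unsolvable systems. The difficulty lies entirely in finding a small certificate.

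The proof also applies to the affine safe set $\{x:x(B)\le1/2\}$. Thus the synthesis problem of [ACMŽ23] for memoryless strategies is ∃ℝ-hard with three inequalities.

**Corollary 10.** *Fix $\theta\in(0,1)$, $\varepsilon>0$ and $\alpha>(1+\theta)/2$. The following hold for every $K$.*

1. *There are arbitrarily large ergodic Markov chains with a certificate of size three and value at most $\alpha\log n$, in which every certificate of size at most $n^\theta$ with rational coefficients has value at least $\log n-\varepsilon$.*
2. *For every real algebraic $\nu\in(0,1)$, there is an ergodic MDP with a certificate of size three and value at most $\alpha\log n$, in which every certificate of size at most $n^\theta$ and value below $\log n-\varepsilon$ plays a designated action with probability exactly $\nu$.*

*Proof.* For the first part, use a system with no variables and only equations $0=0$. Then $k=0$, so the MDP is a Markov chain. Apply Step 4 and Claim 8.

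For the second part, use a solvable box system that forces $X_1=2\nu-1$. Product equations generate the powers of $X_1$, and a linear equation imposes its minimal polynomial. A further linear equation, involving a new variable, confines $X_1$ to a rational interval that isolates this root. By Claims 7 and 8, every certificate in question has $\xi_1=2\nu-1$. ∎

## 5 An unconditional algorithm

For the upper bound, we replace the entropy by a single linear function that the solver may choose.

**Lemma 11.** *If $\sum_se^{-c_s}\le1$, then $H(x)\le x\cdot c$ on $\Delta$. Conversely, let $I\subseteq\Delta$ be nonempty, compact and convex, let $v=\max_IH$, and let $0<\delta\le1/2$. Then some $c$ satisfies*
$$0\le c\le\log(n/\delta),\qquad \sum_se^{-c_s}=1,\qquad x\cdot c\le v+2\delta\ \text{ for all }x\in I.$$

*Proof.* The first statement is Gibbs' inequality. For the second, let $q$ maximize $H$ on $I$, and take $x\in I$. The derivative of $H$ at $q$ in the direction of $x$ is nonpositive. So $x$ is supported within the support of $q$, and $-\sum_sx_s\log q_s\le v$. Now take $c_s=-\log((1-\delta)q_s+\delta/n)$, and use $-\log(1-\delta)\le2\delta$. ∎

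**Theorem 12.** *Gap-Certificate is in ∃ℝ. For every fixed $m\ge3$, $K\ge0$ and $\tau>0$, it is ∃ℝ-complete, even on ergodic MDPs.*

*Proof.* Hardness is Remark 5. For membership, let $\delta=\min(\tau,1)/8$, and let $J$ be the least power of two with $J\ge n^2/\delta^3$. Consider the sentence asserting that there are a strategy $\pi$, vectors $A_1,\dots,A_m$, and nonnegative $\Lambda$, $y$ and $c$, such that (1) holds and
$$\mu_K\cdot A_i\ge0\ \text{ for all }i,\qquad \gamma+4\delta-c\ge\sum_iy_iA_i,\qquad \sum_s(1+c_s/J)^{-J}\le1.$$
With extra variables for $\mu_1,\dots,\mu_K$, for repeated squaring, and for reciprocals, this is an existential sentence of polynomial length.

Suppose that the sentence is true. Since $e^{-c_s}\le(1+c_s/J)^{-J}$, Lemma 11 shows that it describes a certificate of value at most $\gamma+4\delta<\gamma+\tau$.

Suppose that $\operatorname{val}(m,K)\le\gamma$. Choose a certificate of value at most $\gamma+\delta$. Take $c$ from Lemma 11 and put $c'=c+\delta$. Then $x\cdot c'\le\gamma+4\delta$ on $I$, and $c'\le n/\delta$. Hence
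$$(1+c'_s/J)^J\ge\exp\big(c'_s-(c'_s)^2/2J\big)\ge e^{c_s}.$$
Farkas' lemma supplies $\Lambda$ and $y$, so the sentence is true with $c'$ in place of $c$. ∎

**Corollary 13.** *There is a procedure that, given an MDP, $\mu_0$, $m$, $K$ and a rational $\gamma$, halts if and only if some certificate of size $m$ has value below $\gamma$. When it halts, it outputs such a certificate with real algebraic entries.*

*Proof.* For $j=1,2,\dots$, decide the sentence above with threshold $\gamma-2^{-j}$ and gap $2^{-j}$. One of these sentences is true exactly when $\operatorname{val}(m,K)<\gamma$. An algebraic witness to a true sentence is computable [BPR06]. ∎

This is the detection guarantee of [AGNS26, Theorem 12], without the decidability assumption taken there from [MW96].

## 6 Two inequalities and rounding

Corollary 10 shows that certificates with three inequalities cannot in general be rounded. For ergodic MDPs, those with two can.

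**Theorem 14.** *Consider an ergodic MDP, and let $m\in\{1,2\}$ and $0<\tau\le1$. For every certificate of size $m$ and value $v$, there is a rational certificate of size $m$ and value at most $v+\tau/2$. Its bit length is polynomial in the size of the MDP, $K$ and $\log(1/\tau)$. Consequently, Gap-Certificate is in NP for ergodic MDPs and $m\le2$.*

We need estimates that are uniform over strategies. Let $t=n^2$. Let $\omega$ be the $t$-th power of the least positive transition probability divided by the largest number of actions at a state; that is, take the $t$-th power of this quotient.

**Lemma 15.** *Let $W\ge2t/\omega$. Every memoryless strategy of an ergodic MDP has the following properties.*

1. *If $\varphi\ge0$, then $\|\varphi\|\le W\,u\cdot\varphi$.*
2. *If $u\cdot\varphi=0$ and $|\lambda|\ge1-1/W$, then $\|\varphi\|\le W\|P\varphi-\lambda\varphi\|$.*
3. *Suppose that $P\varphi\ge\lambda\varphi-e$ and $0\le u\cdot\varphi\le2W^2$, where $e\ge0$, $\lambda\ge1-\beta$ and $0\le\beta\le1/W$. Then*
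$$\|P\varphi-\lambda\varphi+e\|\le W(2\beta W^2+e),\qquad \|\varphi-u\cdot\varphi\|\le W^2(2\beta W^2+e).$$

*Proof.* Choosing a most likely action at each state gives a deterministic strategy, whose chain is ergodic. By Wielandt's bound [Wie50], the $t$-th power of that chain is positive. Hence all entries of $P^t$ are at least $\omega$. In particular $u\ge\omega$, which proves part 1.

If $u\cdot\varphi=0$, then $\|P^t\varphi\|\le(1-\omega)\|\varphi\|$. We also have
$$\varphi=\lambda^{-t}P^t\varphi-\sum_{j=0}^{t-1}\lambda^{-j-1}P^j(P\varphi-\lambda\varphi),$$
and $|\lambda|^j\ge1-\omega/2$ for $j\le t$. Together these give $(\omega/2)\|\varphi\|\le t\|P\varphi-\lambda\varphi\|$, which proves part 2.

For part 3, the vector $\psi=P\varphi-\lambda\varphi+e$ is nonnegative, and $u\cdot\psi\le2\beta W^2+e$. Part 1 gives the first bound. For the second, apply part 2 to $\varphi-u\cdot\varphi$. Its image under $P-\lambda$ is $\psi-u\cdot\psi$, which has norm at most $\|\psi\|$. ∎

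*Proof of Theorem 14.* Apply Lemma 11 with $\delta=\tau/8$, and put $h=v+\tau/4-c$. Then $x\cdot h\ge0$ on $I$. Moreover, any distribution with $x\cdot h\ge-\tau/4$ has entropy at most $v+\tau/2$. Let
$$W=\max\{2t/\omega,\ \|h\|,\ 100/\tau\},\qquad \beta=W^{-20}.$$
Then $\log W$ is polynomially bounded. We treat $m=2$ first.

**Step 1: a bounded normal form.** For a row vector $y\in\mathbb R^2$, write $yA=y_1A_1+y_2A_2$. Take $\Lambda$ from (1), and take $y\ge0$ with $yA\le h$.

A nonnegative $2\times2$ matrix has real eigenvalues $\lambda_1\ge|\lambda_2|$, and $\lambda_2$ is at most each diagonal entry. So the vectors
$$f=yA,\qquad f_1=(y\Lambda)A,\qquad g=f_1-\lambda_2f$$
are nonnegative combinations of $A_1$ and $A_2$. Their means under $\mu_K$ and $u$ are therefore nonnegative. By (1) and the Cayley–Hamilton theorem,
$$f\le h,\qquad Pf\ge f_1,\qquad Pf_1\ge(\lambda_1+\lambda_2)f_1-\lambda_1\lambda_2f,\qquad Pg\ge\lambda_1g. \tag{9}$$
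Both $f$ and $f_1$ are at most $W$. Lemma 15(1), applied to $W-f$ and $W-f_1$, gives $\|f\|,\|f_1\|\le W^2$.

**Step 2: moving the spectral radius below one.** We show that one of two outcomes occurs.

- **(a)** We have $f\ge-\tau/4$.
- **(b)** There are one or two vectors $\varphi_i\in\{f,f_1,g\}$, of norm at most $2W^2$ and with $\varphi_1=f$. There are also an error $e\ge0$ and a matrix $\Lambda'$, with entries in $[0,1]$ and spectral radius below one, such that
$$P\varphi_i\ge\sum_j\Lambda'_{ij}\varphi_j-e,\qquad (e+\beta^3)\|d\|\le\tau/8,$$
where $d=(\mathrm{Id}-\Lambda')^{-1}\mathbf 1$.

*Case 1: $\lambda_1\le1-\beta$.* According as $\lambda_2\ge0$ or $\lambda_2<0$, use
$$(f,g),\ \ \Lambda'=\begin{pmatrix}\lambda_2&1\\0&\lambda_1\end{pmatrix}\qquad\text{or}\qquad(f,f_1),\ \ \Lambda'=\begin{pmatrix}0&1\\-\lambda_1\lambda_2&\lambda_1+\lambda_2\end{pmatrix}.$$
By (9), we can take $e=0$. Also $\det(\mathrm{Id}-\Lambda')\ge\beta^2$, so $\|d\|\le2/\beta^2$. This gives (b).

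In the remaining cases, $\lambda_1>1-\beta$. If $\lambda_1\le1$, then $\|g\|\le2W^2$. If $\lambda_1>1$, then averaging the last inequality of (9) gives $u\cdot g=0$. Either way Lemma 15(3) applies. With $e_1=2W^{-16}$, it yields
$$\|Pg-\lambda_1g\|\le e_1,\qquad \|g-u\cdot g\|\le e_1. \tag{10}$$

*Case 2: $\lambda_1>1-\beta$ and $\lambda_2\ge0$.* Here $Pf\ge\lambda_2f+g\ge\lambda_2f-e_1$. If $\lambda_2\le1-W^{-10}$, use $f$ alone, with $\Lambda'=(\lambda_2)$ and $e=e_1$. Then $\|d\|\le W^{10}$, which gives (b). Otherwise, Lemma 15(3) with $W^{-10}$ in place of $\beta$ gives $f\ge-3W^{-6}$, and (a) holds.

*Case 3: $\lambda_1>1-\beta$ and $\lambda_2<0$.* Let $\psi_1$ and $\psi_2$ be the nonnegative slacks in the second and third inequalities of (9). Then $Pg-\lambda_1g=\psi_2+|\lambda_2|\psi_1$. So (10) gives $\|\lambda_2\psi_1\|\le e_1$.

If $|\lambda_2|\le1-1/W$, then (10) and $u\cdot g\ge0$ give
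$$Pf_1=Pg+\lambda_2g+\lambda_2^2f+\lambda_2\psi_1\ge\lambda_2^2f-3e_1 .$$
Use $(f,f_1)$ with $\Lambda'=\left(\begin{smallmatrix}0&1\\\lambda_2^2&0\end{smallmatrix}\right)$ and $e=3e_1$. Then $\|d\|\le2W$, which gives (b).

If $|\lambda_2|>1-1/W$, then $\|\psi_1\|\le2e_1$. So $Pf-\lambda_2f=g+\psi_1$ is within $3e_1$ of its mean under $u$. Lemma 15(2) gives $\|f-u\cdot f\|\le3We_1$, and (a) holds.

For $m=1$, Farkas' lemma directly gives a multiple $f$ of $A_1$ with $f\le h$ and $Pf\ge\lambda f$ for some $\lambda\ge0$. The argument of Case 2 then applies and uses only one vector.

**Step 3: rounding.** In outcome (a), we have $h\ge-\tau/4$. So $\Delta$ itself, with any deterministic strategy, is the required certificate.

In outcome (b), put $A'_i=\varphi_i+(e+\beta^3)d_i$. Since $d\ge1$, we obtain
$$PA'_i\ge\sum_j\Lambda'_{ij}A'_j+\beta^3,\qquad \mu_K\cdot A'_i\ge\beta^3,\qquad A'_1\le h+\tau/8,$$
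and $\|A'_i\|\le3W^2$.

Round the strategy and the vectors $A'_i$ to rationals, so that each row of $P$ changes in $\ell_1$-norm, and each $A'_i$ changes in supremum norm, by at most
$$\frac{\beta^3}{10W^2(K+1)}.$$
This needs polynomially many bits. The margin $\beta^3$ absorbs the errors in induction and initialization, and we still have $A'_1\le h+\tau/4$. The rounded certificate therefore has value at most $v+\tau/2$.

**Step 4: membership in NP.** We may assume $\tau\le1$. A *YES* instance has a certificate of value at most $\gamma+\tau/8$, and hence a short rational one of value at most $\gamma+5\tau/8$. Guess it. By [AGNS26, Proposition 13] and its proof, initialization and induction can be checked exactly, and the value can be computed to within $\tau/8$, in polynomial time. Accept if the checks pass and the computed value is at most $\gamma+3\tau/4$. No *NO* instance is accepted. ∎

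## 7 Conclusion

With a positive gap, synthesizing an affine entropy certificate is exactly as hard as the existential theory of the reals. Ergodicity, a template of size three, and a gap of order $\log n$ do not lower this complexity, even in combination. For ergodic MDPs, templates of size two bring the problem into NP.

Two questions remain open here. One is whether Theorem 14 holds without ergodicity. The other is whether $\operatorname{val}(m,K)<\gamma$ can be decided unconditionally when there is no gap.
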